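# Learning planar graphical models from boundary samples: Nearly linear sample complexity with arbitrarily many hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning, in total variation, the law of $n$ observed variables that lie on the boundary of an unknown planar graphical model. The number of hidden variables is unrestricted. These laws form a family of dimension $\Theta(n^2)$, so parameter counting gives a quadratic sample bound. We prove that $\tilde O(n/\varepsilon^2)$ samples suffice, both for zero-field ferromagnetic Ising models at any temperature and for attractive Gaussian models of any condition number. This is optimal up to logarithms and matches the rate for latent trees. The proof rests on an inequality for the two corner minors of a totally nonnegative matrix. We also show that the Gaussian problem needs $\Omega(n^2/\varepsilon^2)$ samples if either planarity or the sign condition is removed.

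## 1 Introduction

Hidden variables give graphical models much of their expressive power. Phylogenetic trees, hidden Markov models, multiresolution Gaussian models and deep Boltzmann machines all explain a short observed vector by a larger network that is never seen. This network often cannot be identified from data. One may still hope to learn the distribution that it generates, and the basic question is how many samples this takes.

For latent trees with $n$ observed variables, $\tilde O(n/\varepsilon^2)$ samples give error $\varepsilon$, because the tree can be reduced to $O(n)$ edges; see [21]. No such reduction exists once cycles are allowed. Already for planar graphs observed on their boundary, the observed laws form a family of dimension at least $\binom n2$ [7, 14]. To our knowledge, it has been open whether the sample complexity of this family is nearly linear or quadratic. Our contributions are the following.

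1. We show that it is $\tilde\Theta(n/\varepsilon^2)$ for ferromagnetic Ising models and for attractive Gaussian models. The learner knows neither the graph, nor its size, nor the order of the observed variables on the boundary.
2. We prove that a bounded totally nonnegative matrix cannot have large numerical rank in both off-diagonal corners. It follows that the boundary correlations of these models can be stored to accuracy $\delta$ in $O(n\log n\log^2(1/\delta))$ bits.
3. We give a polynomial-time Ising learner, with a larger sample bound, when the boundary order is known. We also prove quadratic lower bounds for Gaussian models without planarity or without the sign condition.

The next two subsections describe the models and earlier work. We then set up the learning problem, prove the main theorem, and turn to efficiency and lower bounds.

### 1.1 Mathematical preliminaries and background

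A *disk graph* is a finite graph drawn without crossings in a closed disk, meeting the boundary circle exactly in the *observed* vertices $1,\dots,n$. These may appear on the circle in any order. All other vertices are *hidden*.

**Definition 1.** The class $\mathcal I_n$ consists of the laws of the observed spins under
$$\Pr(x)\propto\exp\Big(\sum_{uv\in E}J_{uv}x_ux_v\Big),\qquad x\in\{\pm1\}^V,\quad J_{uv}\ge0,$$
where $(V,E)$ is any disk graph. The class $\mathcal G_n$ consists of the laws of the observed coordinates of $N(\mu,K^{-1})$. Here $\mu$ is arbitrary, and $K$ is positive definite with off-diagonal entries that are nonpositive and supported on the edges of a disk graph. In both classes we also allow the signs of any coordinates to be reversed.

Because of the sign reversals, the classes contain all zero-field Ising and all Gaussian latent trees. They also contain grids observed on their rim, and layered networks of any depth in which each unit is attracted to two adjacent units below it. The treewidth is unbounded.

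**Definition 2.** A matrix is *totally nonnegative* if all its minors are nonnegative. A symmetric matrix $M$ indexed by a cyclically ordered set is *circularly nonnegative* if $\det(M_{a_ib_j})_{i,j\le r}\ge0$ whenever $a_1,\dots,a_r,b_r,\dots,b_1$ are distinct and in cyclic order.

Before sign reversals, the covariance matrices of both classes are circularly nonnegative (Lemmas 5 and 6). We write $\mathrm{TV}$ for total variation distance. Implicit constants are universal.

### 1.2 Related Research

For a fully observed Ising or Gaussian model on a known graph, the sample complexity is proportional to the number of parameters [10]. Unknown trees can be learned from $\tilde O(n/\varepsilon^2)$ samples [2, 8], and a greedy method for fully observed planar Ising models appears in [20].

With hidden variables, the closest work is that of Kandiros, Daskalakis, Dagan and Choo [21] on latent-tree Ising models, which improves on [6]. They bound the total variation distance between two such models by differences of pairwise correlations. Lemma 3 below is a planar counterpart for a common boundary order. Results beyond trees address structure recovery, assuming few hidden variables [5] or bounded Markov blankets [4]. Neither assumption holds for our classes, where dimension counting gives $\tilde O(n^2/\varepsilon^2)$.

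Boundary measurements of planar networks are classical in the discrete inverse conductivity problem [7]. Their total positivity was proved for random walks by Fomin [12] and for the Ising model by Lis [22]; see also [14]. In the continuum, Mandache [23] deduced the instability of that inverse problem from the small metric entropy of boundary operators. Bebendorf and Hackbusch [1] approximated elliptic solution operators by hierarchical matrices [18]. Those estimates use Euclidean geometry and bounds on the coefficients. We use the hierarchical format with a partition adapted to the matrix, and obtain bounds that are uniform over all disk graphs and all weights.

## 2 The Learning Problem for Planar Latent Models

The learner receives $N$ independent samples from a distribution $P$ and returns a distribution $\hat P$. We allow misspecification, and compare $\mathrm{TV}(\hat P,P)$ with
$$\mathrm{opt}=\inf_{Q\in\mathcal P}\mathrm{TV}(Q,P),\qquad \mathcal P\in\{\mathcal I_n,\mathcal G_n\}.$$
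The usual list of candidates is obtained by rounding edge weights, but here the number of edges is unbounded. We instead compress the boundary covariances. The construction has three parts.

- *Encoder.* A map $\mathcal E$ assigns a string of $L$ bits to each model. It is used only to define the candidates, and the learner never evaluates it on $P$.
- *Decoder.* A map $\mathcal D$ assigns a family of distributions to each string that occurs. This is a single law in the Ising case, and a family with at most $3n$ real parameters in the Gaussian case. Let $\mathcal Q$ be the union of these families.
- *Selector.* The output $\hat P$ is Yatracos' minimum distance estimate over $\mathcal Q$ (Lemma 9).

## 3 Main Sample Complexity Theorem

**Theorem 1.** *Let $n\ge2$ and $\varepsilon,\beta\in(0,1/2)$. Put $p=2$ if $\mathcal P=\mathcal I_n$ and $p=3$ if $\mathcal P=\mathcal G_n$. There is an estimator that uses*
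$$N=O\!\left(\frac{n\log n\,\log^p(n/\varepsilon)+\log(1/\beta)}{\varepsilon^2}\right)$$
*samples and, for every $P$, satisfies $\mathrm{TV}(\hat P,P)\le3\,\mathrm{opt}+\varepsilon$ with probability at least $1-\beta$.*

*Proof.* Put $\varepsilon'=\varepsilon/6$. By the triangle inequality,
$$\mathrm{TV}(\hat P,P)\le3\,\mathrm{opt}+3\underbrace{\sup_{Q\in\mathcal P}\inf_{Q'\in\mathcal Q}\mathrm{TV}(Q,Q')}_{E_{\mathcal D}}+\underbrace{\mathrm{TV}(\hat P,P)-3\inf_{Q'\in\mathcal Q}\mathrm{TV}(Q',P)}_{E_{\mathcal S}}.\tag{1}$$
Section 3.1 bounds the error of encoding a matrix. Sections 3.2 and 3.3 deduce that $E_{\mathcal D}\le\varepsilon'$ with $L=O(n\log n\log^p(n/\varepsilon))$. Section 3.4 shows that $E_{\mathcal S}\le\varepsilon/2$ with probability at least $1-\beta$.

### 3.1 Encoding error

The main step is the following inequality.

**Lemma 1.** *Let $T=\begin{pmatrix}T^{11}&T^{12}\\T^{21}&T^{22}\end{pmatrix}$ be totally nonnegative, with blocks of size $k\times k$. Then*
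$$\det T^{12}\,\det T^{21}\le4^{-k^2}\prod_{i=1}^{2k}\sum_{j=1}^{2k}T_{ij}.\tag{2}$$

*Proof.* Matrices with all minors positive are dense among totally nonnegative matrices, by Whitney's theorem [24, Chapter 2]. We may therefore assume that all minors are positive.

Lemma 7 gives positive weights $w_{ab}$ on the grid $[2k]^2$ such that $T_{ij}$ is the total weight of the up-right paths from $(i,1)$ to $(1,j)$. Here "up" decreases the first coordinate, and the weight $w(\gamma)$ of a path is the product of its vertex weights. The same lemma gives
$$\det T^{12}\det T^{21}=\prod_{a,b}w_{ab}^{\,m_{ab}},\tag{3}$$
where $m_{ab}$ is $2$ on the square $S=[k]^2$, is $1$ on the squares below and to the right of $S$, and is $0$ on the fourth square.

The square below $S$ is tiled by $k$ *entry hooks*. The $r$-th runs from $(k+r,1)$ right to $(k+r,r)$ and then up to $(k+1,r)$. The square to the right of $S$ is tiled by $k$ *exit hooks*. The $r$-th runs from $(r,k+1)$ right to $(r,k+r)$ and then up to $(1,k+r)$.

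For each $i\le2k$, define a random path $\gamma_i$ from $(i,1)$ as follows.

- If $i=k+r$, it first follows entry hook $r$ and steps up into $S$.
- At each vertex of $S$, a fair coin chooses between up and right.
- If it chooses up in row $1$, it stops.
- If it chooses right at $(r,k)$, it follows exit hook $r$ and stops.

Consider the expected number of these $2k$ paths that use each vertex. One path enters each row of $S$ from the left, and one enters each column from below. A vertex that receives one unit from each direction sends one unit in each direction. By induction, every vertex of $S$ is used twice in expectation, and every hook once. Thus $(a,b)$ is used $m_{ab}$ times in expectation.

A possible value $\gamma$ of $\gamma_i$ has probability $2^{-|\gamma\cap S|}$, and it contributes $w(\gamma)$ to the $i$-th row sum of $T$. Jensen's inequality gives
$$\log\sum_jT_{ij}\ge\log\mathbb E\big[w(\gamma_i)2^{|\gamma_i\cap S|}\big]\ge\mathbb E\log w(\gamma_i)+\mathbb E|\gamma_i\cap S|\,\log2.$$
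Summed over $i$, the right side equals $\sum m_{ab}\log w_{ab}+2k^2\log2$. Together with (3), this proves (2). ∎

**Lemma 2.** *Let $\delta\in(0,1/2)$. Every circularly nonnegative $m\times m$ matrix $M$ with entries in $[0,1]$ has a code of $O(m\log(2m)\log^2(1/\delta))$ bits that determines its cyclic order, and determines each entry to within $3\delta$.*

*Proof.* Record the order, and number the indices along it. Pad with zero rows and columns so that $m=2^h$. Put $k=\lceil2\log_2(4/\delta)\rceil$, so that $2k\,2^{-k}\le\delta$.

At level $\ell\in\{0,\dots,h\}$, split the indices into $2^\ell$ equal intervals. Call an unordered pair $\{I,J\}$ of these intervals *active* if $I=J$, or if $M_{I,J}$ has a $k\times k$ minor of absolute value greater than $\delta^k$.

We claim that active pairs do not cross. Suppose $A<B<C<D$ are intervals with $\{A,C\}$ and $\{B,D\}$ active. Let $A',B',C',D'$ index the two large minors. Form $T$ from the rows $A'\cup B'$ in increasing order and the columns $C'\cup D'$ in decreasing order. By Definition 2, $T$ is totally nonnegative, and its off-diagonal blocks carry the two large minors. Lemma 1 gives
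$$\delta^{2k}<4^{-k^2}(2k)^{2k}\le\delta^{2k},$$
a contradiction.

A graph on $q$ points of a circle with no crossing chords has at most $2q$ edges. Including the pairs $I=J$, at most $3\cdot2^\ell$ pairs are active at level $\ell$.

Start from the single pair at level $0$. Split each active pair into its at most four children, stopping at inactive pairs and at level $h$. At most $6\cdot2^\ell$ pairs are visited at level $\ell$, so $O(m)$ bits describe the resulting partition. The active pairs at level $h$ are the diagonal entries, which we round and store.

By Lemma 8, an inactive block is within $\delta$, entrywise, of a product $UV$ with inner dimension less than $k$ and with all entries of $U,V$ in $[-1,1]$. Round these entries toward zero to multiples of $\delta/k$. This changes each entry of $UV$ by at most $2\delta$. Each level needs at most $6\cdot2^\ell\cdot2k\,m2^{-\ell}=12km$ such numbers, each of $O(\log(1/\delta))$ bits. Summing over the $h+1$ levels gives the claim. ∎

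### 3.2 Decoding error for Ising models

Number the observed spins along the circle. For a real array $M=(M_{ij})_{i<j}$, define the signed measure
$$\nu_M(x)=2^{-n}\sum_{S\subseteq[n],\ |S|\text{ even}}\operatorname{Pf}(M_S)\prod_{i\in S}x_i,\qquad x\in\{\pm1\}^n.$$
Here $\operatorname{Pf}(M_S)$ is the sum, over pairings of $S$, of $(-1)^{\#\text{crossings}}\prod M_{ij}$. By Lemma 5, a law in $\mathcal I_n$ with correlations $M$ equals $\nu_M$. This identity is preserved by sign reversals.

**Lemma 3.** *Suppose $\nu_M$ is a probability measure. Let $M'$ be any real array and $D=\sum_{i<j}|M_{ij}-M'_{ij}|$. Then $\|\nu_{M'}-\nu_M\|_1\le e^D-1$.*

*Proof.* For any array $A$, the measure $\nu_A$ is affine in each entry $A_{ij}$. In a pairing that contains $\{i,j\}$, the number of pairs crossing $\{i,j\}$ has the parity of the number of points between $i$ and $j$. Hence
$$\frac{\partial\nu_A}{\partial A_{ij}}(x)=x_ix_j\cdot2^{-n}\sum_{\substack{S\cap\{i,j\}=\emptyset\\|S|\text{ even}}}\operatorname{Pf}(A_S)\prod_{l\in S}\tilde x_l,$$
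where $\tilde x$ is $x$ with the coordinates strictly between $i$ and $j$ negated. The factor after $x_ix_j$ is the average of $\nu_A(\tilde x)$ over the four values of coordinates $i$ and $j$. The derivative therefore has $\ell^1$ norm at most $\|\nu_A\|_1$.

Now change $M$ into $M'$ one entry at a time. A change of size $d$ moves the measure by at most $d$ times its current norm, and multiplies the norm by at most $1+d$. The total movement is at most $\prod(1+d)-1\le e^D-1$. ∎

In particular, two laws in $\mathcal I_n$ with a common boundary order satisfy $\mathrm{TV}\le\min\{1,(e^D-1)/2\}\le D$.

Let $\mathcal E$ record the sign reversals and the code of Lemma 2 for the ferromagnetic correlation matrix, with $\delta=\varepsilon'/(3n^2)$. Let $\mathcal D$ return one fixed law with the given string. Two models with the same string have $D\le6\delta\binom n2\le\varepsilon'$. Thus $E_{\mathcal D}\le\varepsilon'$, with $L=O(n\log n\log^2(n/\varepsilon))$.

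### 3.3 Decoding error for Gaussian models

Entrywise accuracy is insufficient when the covariance is nearly singular. We pass to well-conditioned coordinates and apply Lemma 2 separately at each scale. A similar reduction to bounded spread is standard for metric data structures [19].

*Reduction to a resistor network.* Discard components with no observed vertex. Adding arbitrarily weak edges between consecutive observed vertices changes the law arbitrarily little. To bound $E_{\mathcal D}$, it therefore suffices to encode models whose graph of nonzero entries is connected.

Let $X\sim N(\mu,K^{-1})$, before sign reversals. The vector $\phi=K^{-1}\mathbf e_1$ is positive. Put $Z_v=(X_v-\mu_v)/\phi_v$. The precision matrix of $Z$ has nonpositive off-diagonal entries and row sums $\phi_1\mathbf e_1$. It is therefore a weighted Laplacian of the disk graph plus $\phi_1\mathbf e_1\mathbf e_1^{\top}$.

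It follows that $Z_1$ is independent of all differences $Z_u-Z_v$. Moreover, for an observed vertex $o$, the vector $(Z_v-Z_o)_{v\ne o}$ has as its precision matrix this Laplacian with row and column $o$ deleted. By Lemma 6, the matrix
$$\Gamma^o_{ij}=\operatorname{Cov}(Z_i-Z_o,Z_j-Z_o),\qquad i,j\in[n],$$
is circularly nonnegative.

A Schur complement of a connected Laplacian is again a connected Laplacian. Integrating out the hidden vertices thus leaves a form
$$B(z,z')=\sum_{i<j}c_{ij}(z_i-z_j)(z'_i-z'_j),\qquad c_{ij}\ge0,$$
on the observed vertices. Its effective resistances are $\rho_{ij}^2=\operatorname{Var}(Z_i-Z_j)$. Here $\rho$ is a metric, and $\rho_{ij}^2$ is the maximum of $(z_i-z_j)^2/B(z,z)$ over nonconstant $z$. Consequently
$$|z_i-z_j|\le\rho_{ij}B(z,z)^{1/2},\qquad c_{ij}\le\rho_{ij}^{-2}.\tag{4}$$

Take a minimum spanning tree of $([n],\rho)$ and orient its edges. For a tree edge $e=(a,b)$ put $Y_e=(Z_a-Z_b)/\rho_e$, and let $R=\operatorname{Cov}(Y)$. For distinct tree edges $e,f$, let $\rho(e,f)$ be the largest edge length on the minimal tree path containing both.

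**Lemma 4.** *We have $R\succeq n^{-3}I$. For $e\ne f$, we have $|R_{ef}|\le n\min(\rho_e,\rho_f)/\rho(e,f)$.*

*Proof.* Every edge on the tree path from $i$ to $j$ has length at most $\rho_{ij}$. If $y_e=(z_a-z_b)/\rho_e$, then (4) gives
$$c_{ij}(z_i-z_j)^2\le\Big(\sum_e|y_e|\Big)^2\le n|y|^2.$$
Hence $y^\top R^{-1}y=B(z,z)\le n^3|y|^2$, which is the first claim.

Let $e=(a,b)$ and $f=(a',b')$, with $\rho_e\le\rho_f$. Put $\psi_i=\operatorname{Cov}(Z_i-Z_b,Z_a-Z_b)$. This is the potential of a unit current from $a$ to $b$, so $B(z,\psi)=z_a-z_b$ for all $z$. The maximum principle gives $0\le\psi\le\rho_e^2$. Also
$$R_{ef}=\frac{\psi_{a'}-\psi_{b'}}{\rho_e\rho_f}.$$
This proves the second claim when $\rho(e,f)=\rho_f$.

Otherwise, deleting a tree edge of length $\rho(e,f)$ splits $[n]$ into sets $S\ni a,b$ and $S'\ni a',b'$. All pairs across this cut have $\rho_{ij}\ge\rho(e,f)$. Let $\psi'=\psi\mathbf 1_{S'}$. Since $B(\psi',\psi)=0$,
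$$B(\psi',\psi')=-B(\psi',\psi\mathbf 1_S)=\sum_{i\in S,\,j\in S'}c_{ij}\psi_i\psi_j\le\frac{n^2\rho_e^4}{\rho(e,f)^2}.$$
Applying (4) to $\psi'$ gives $|\psi_{a'}-\psi_{b'}|\le n\rho_f\rho_e^2/\rho(e,f)$, as required. ∎

*The encoder.* Put $\eta=\varepsilon'/(2n^5)$ and $\delta=\eta^3/(48n)$. For each $s\in2^{\mathbb Z}$, consider the forest of tree edges of length at most $s$. In each component, the edges of length greater than $\eta s$ form a *window* $W$. Discard empty windows. An edge belongs to at most $1+\log_2(1/\eta)$ windows, so
$$\sum_W|W|=O(n\log(1/\eta)).$$

For each window, choose an endpoint $o$ of one of its edges. Let $\Gamma_W$ be the restriction of $(ns)^{-2}\Gamma^o$ to the at most $2|W|$ endpoints of its edges. These points are within distance $ns$ of $o$. Thus $\Gamma_W$ is circularly nonnegative with entries in $[0,1]$.

The encoder records the oriented tree, the list of windows, and the code of each $\Gamma_W$ from Lemma 2. It does not record the scales $s$. The total length is $L=O(n\log n\log^3(n/\varepsilon))$.

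Suppose two models have the same string, and let $R,R'$ be their matrices. We claim that
$$|R_{ef}-R'_{ef}|\le4n\eta\quad\text{for all }e,f.\tag{5}$$
The diagonal entries equal $1$, so let $e\ne f$.

If $e,f$ share a window $W$, then $R_{ef}=g_{ef}/\sqrt{g_{ee}g_{ff}}$. Here each $g$ is a signed sum of four entries of $\Gamma_W$, and $g_{ee},g_{ff}\ge(\eta/n)^2$. The corresponding numbers $g'$ differ by at most $24\delta$. Since $|R'_{ef}|\le1$,
$$|R_{ef}-R'_{ef}|\le\frac{|g_{ef}-g'_{ef}|}{\sqrt{g_{ee}g_{ff}}}+\left|\sqrt{\frac{g'_{ee}g'_{ff}}{g_{ee}g_{ff}}}-1\right|\le\frac{48\delta n^2}{\eta^2}=n\eta.$$

If they share no window, take $s\in2^{\mathbb Z}$ with $\rho(e,f)\le s<2\rho(e,f)$. Both edges lie in one component at scale $s$, so one of them has length at most $\eta s$. Lemma 4 gives $|R_{ef}|\le2n\eta$. The same argument applies to $R'$, and (5) follows.

Let $\lambda_i$ be the eigenvalues of $R'^{-1/2}(R-R')R'^{-1/2}$. By (5) and Lemma 4, $\|\lambda\|_2\le4n^5\eta=2\varepsilon'<1/2$. The Kullback–Leibler divergence of $N(0,R)$ from $N(0,R')$ is $\frac12\sum(\lambda_i-\log(1+\lambda_i))\le\frac12\|\lambda\|_2^2$. Pinsker's inequality yields
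$$\mathrm{TV}(N(0,R),N(0,R'))\le\varepsilon'.\tag{6}$$

*The decoder.* For each string, fix the matrix $R'$ of one model with that string. Let $\mathcal D$ return all laws of vectors $X\in\mathbb R^n$ for which some invertible affine map of the form
$$X\mapsto\Big(u_0X_1-t_0,\ \big(u_eX_a-v_eX_b-t_e\big)_{e=(a,b)}\Big)\tag{7}$$
has law $N(0,1\oplus R')$. The coefficients are arbitrary real numbers, and there are at most $3n$ of them.

The encoded model has this form with $R$ in place of $R'$. Its means, sign reversals, factors $\phi_i$ and lengths $\rho_e$ are all absorbed in the coefficients. Total variation is invariant under invertible affine maps, so (6) gives $E_{\mathcal D}\le\varepsilon'$.

### 3.4 Selection error

By Lemma 9, it remains to bound the VC dimension of the sets $\{x:q(x)>q'(x)\}$, where $q,q'$ are densities in $\mathcal Q$.

In the Ising case there are at most $2^{2L}$ such sets, so the dimension is at most $2L$.

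In the Gaussian case, fix two strings. For a given $x$, the quantity $\log q(x)-\log q'(x)$ is a polynomial of degree at most two in $r=6n+1$ real variables. These are the coefficients in (7) and the difference of the logarithms of the normalizing constants. If $m\ge r$ points are shattered, Lemma 10 gives
$$2^m\le2^{2L}(16em/r)^r,$$
and hence $m=O(L+n)$.

In both cases $O((L+n+\log(1/\beta))/\varepsilon^2)$ samples give $E_{\mathcal S}\le\varepsilon/2$ with probability at least $1-\beta$. Substitution in (1) proves Theorem 1. ∎

## 4 A Polynomial-Time Estimator

The estimator of Theorem 1 searches over exponentially many strings. For Ising models with a known boundary order, there is an efficient alternative that uses more samples.

**Proposition 1.** *Given the boundary order and $N\ge n^4/\varepsilon^2$ samples from $P\in\mathcal I_n$, one can construct in polynomial time a distribution $q$ with $\mathbb E\,\mathrm{TV}(q,P)\le\varepsilon$. It can be evaluated and sampled in polynomial time.*

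*Proof.* Let $\hat M$ be the empirical correlations and $\nu=\nu_{\hat M}$. The marginal of $\nu$ on a prefix $x_1,\dots,x_m$ is the same type of measure for the leading subarray. For even $m$, the expansion of the Pfaffian of a sum [25, Lemma 4.2] shows that it equals
$$2^{-m}\operatorname{Pf}\big(1+(-1)^{i+j-1}x_ix_j\hat M_{ij}\big)_{i<j\le m}.$$
For odd $m$, append a spin with zero correlations. All prefix marginals are therefore computable in polynomial time.

We remove negative mass sequentially, as in [3]. Put $q(\emptyset)=1$. For a prefix $x$ with $q(x)>0$, put
$$q(x,\pm)=q(x)\frac{\nu(x,\pm)_+}{\nu(x,+)_++\nu(x,-)_+},$$
and give zero mass to extensions of the other prefixes. By induction the denominator is at least $\nu(x)\ge q(x)$, and $q\le\nu_+$ on every prefix. Hence
$$\mathrm{TV}(q,P)\le\sum_x(\nu(x)-P(x))_+=\tfrac12\|\nu-P\|_1.$$
Lemma 3 and the bound $\mathrm{TV}\le1$ give $\mathrm{TV}(q,P)\le\sum_{i<j}|\hat M_{ij}-M_{ij}|$. The expectation of this sum is at most $\binom n2N^{-1/2}\le\varepsilon$. ∎

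## 5 Lower Bounds

We use two results of Devroye, Mehrabian and Reddad. On a known graph with $n$ vertices and $m$ edges, the minimax expected total variation error has order $\min(1,\sqrt{m/N})$ for zero-field Ising models and $\min(1,\sqrt{(m+n)/N})$ for Gaussian models [10]. The distance between $N(0,\Sigma)$ and $N(0,\Sigma')$ has order $\min(1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F)$ [11].

**Proposition 2.** *For sufficiently large $n$ and sufficiently small $\varepsilon$, achieving expected error $\varepsilon$ requires*

1. *$\Omega(n/\varepsilon^2)$ samples on $\mathcal I_n$ and on $\mathcal G_n$;*
2. *$\Omega(n^2/\varepsilon^2)$ samples if the sign condition is removed from $\mathcal G_n$;*
3. *$\Omega(n^2/\varepsilon^2)$ samples if planarity is removed from $\mathcal G_n$.*

*Proof.* For the first claim, apply [10] to a fully observed path.

For the second, place $n$ independent standard Gaussians on the boundary. Replace the variable in position $i$ by $aX_i+bX_{i\pm1}+\tau\xi$, where $\xi$ is a fresh standard Gaussian, and hide the old variable. This adds one triangle on the outside of the precision graph, which remains a disk graph. At $\tau=0$, these adjacent row operations generate every invertible matrix. Letting $\tau\to0$ shows that the resulting laws are dense among all nondegenerate centered Gaussians. Minimax risk is unchanged by taking the closure in total variation, so [10] applies with the complete graph.

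For the third, take $K_H=I-(t/n)A_H$, where $A_H$ is the adjacency matrix of a graph $H$ on $[n]$ and $t\le1/2$. Its eigenvalues lie in $[1/2,3/2]$. The Varshamov–Gilbert bound gives $2^{\Omega(n^2)}$ graphs that differ pairwise in $\Omega(n^2)$ edges. The corresponding laws have pairwise divergence $O(t^2)$ and, by [11], pairwise distance $\Omega(t)$. Apply Fano's inequality with $t$ a sufficiently large multiple of $\varepsilon$. ∎

## 6 Conclusion

For ferromagnetic Ising and attractive Gaussian models observed on a boundary, an arbitrary planar hidden network costs at most logarithmic factors more samples than a hidden tree. The observed law has quadratically many free parameters. However, Lemma 1 prevents two blocks of large numerical rank from crossing, so only nearly linearly many parameters matter at polynomial accuracy.

Several questions remain open. The upper and lower bounds differ by logarithmic factors, and we do not attain the nearly linear rate in polynomial time. The argument also does not cover observed variables in the interior of the disk, or Ising models with external fields or frustration.

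## 7 Appendix

This section contains the auxiliary results used above.

**Lemma 5** ([17, 22]). *For a zero-field ferromagnetic Ising model on a disk graph, number the observed spins along the circle and put $M_{ij}=\mathbb E X_iX_j$. Then $\mathbb E\prod_{i\in S}X_i$ equals $\operatorname{Pf}(M_S)$ for even $|S|$ and vanishes for odd $|S|$. The matrix $M$ is circularly nonnegative.*

The Pfaffian formula is due to Groeneveld, Boel and Kasteleyn, and the positivity to Lis.

**Lemma 6** ([12]). *If $K$ is as in Definition 1, the restriction of $K^{-1}$ to the observed vertices is circularly nonnegative.*

*Proof.* After a positive diagonal scaling, $K=I-A$ with $A\ge0$ entrywise. By Perron–Frobenius, $A$ has spectral radius less than one. Thus $K^{-1}=\sum_jA^j$ sums the weights of walks.

Fomin's identity expresses $\det(K^{-1}_{a_ib_j})$ as a sum over permutations $\pi$ and walks $a_i\to b_{\pi(i)}$, in which each walk avoids the loop erasures of the earlier ones. Each term is $\operatorname{sgn}\pi$ times the product of the walk weights. The loop erasures are disjoint paths in a disk, so only the identity permutation contributes. ∎

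The next lemma is a form of the classical network parametrization; see [13]. Let $\Delta_{ij}(T)$ be the determinant of the largest contiguous square submatrix whose lower right entry is $(i,j)$.

**Lemma 7.** *Let $T$ be a $q\times q$ matrix with all minors positive. There are positive vertex weights $w$ on $[q]^2$ such that $T_{ij}$ is the total weight of the up-right paths from $(i,1)$ to $(1,j)$, and $\Delta_{ij}(T)=\prod_{a\le i,\,b\le j}w_{ab}$.*

*Proof.* For any $w$, let $T(w)$ be the matrix of path sums. By the Lindström–Gessel–Viennot lemma, $\Delta_{ij}(T(w))$ is the total weight of the vertex-disjoint path families between its sources and sinks.

If $i\ge j$, there is exactly one such family. By induction on $r$, its $r$-th path must run from $(i-j+r,1)$ right to column $r$ and then up. These paths cover $[i]\times[j]$. The case $i\le j$ is symmetric, so the product formula holds for $T(w)$.

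Now choose $w_{ij}=\Delta_{ij}\Delta_{i-1,j-1}/(\Delta_{i-1,j}\Delta_{i,j-1})$, using the minors of $T$ and $\Delta_{0j}=\Delta_{i0}=1$. Then $T(w)$ and $T$ have the same minors $\Delta_{ij}$. Each $\Delta_{ij}$ equals $T_{ij}\Delta_{i-1,j-1}$ plus a polynomial in entries with smaller index sum. Induction on $i+j$ gives $T(w)=T$. ∎

The following lemma is a version of the maximal volume principle [16].

**Lemma 8.** *Suppose $X$ has entries in $[-1,1]$ and no $k\times k$ minor of absolute value greater than $\delta^k$. Then $\|X-UV\|_{\max}\le\delta$ for some $U,V$ with entries in $[-1,1]$ and inner dimension less than $k$.*

*Proof.* Maximize $|\det X_{I,J}|/\delta^r$ over submatrices of size $0\le r\le k$. The empty submatrix has value $1$, so some maximizer has $r<k$. Put $U=X_{\cdot,J}X_{I,J}^{-1}$ and $V=X_{I,\cdot}$. By Cramer's rule and maximality, the entries of $U$ lie in $[-1,1]$. Each nonzero entry of $X-UV$ is, up to sign, a minor of size $r+1$ divided by $\det X_{I,J}$. Maximality bounds it by $\delta$. ∎

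**Lemma 9** ([26], [9, Chapters 3, 4 and 6]). *Suppose the sets $\{q>q'\}$, for densities $q,q'$ in $\mathcal Q$, have VC dimension $d$. From $O((d+\log(1/\beta))/\varepsilon^2)$ samples of any $P$, the minimum distance estimate satisfies $\mathrm{TV}(\hat P,P)\le3\inf_{Q\in\mathcal Q}\mathrm{TV}(Q,P)+\varepsilon$ with probability at least $1-\beta$.*

**Lemma 10** (Warren's bound; see [15]). *For $m\ge r$, any $m$ polynomials of degree at most $D$ in $r$ real variables realize at most $(8eDm/r)^r$ sign patterns.*
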